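# Strategic Padding in Author-Assisted Peer Review

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isotonic Mechanism denoises review scores using an author's ranking of her own papers. For $n$ papers, it reduces the total squared error from order $n$ to order $n^{1/3}$, and it is truthful when the set of papers is fixed. Su (2021) observed that an author can game it by submitting weak extra papers and ranking them last, and left open how to prevent this. We give a mechanism, You-Rank-We-Tilt (YRWT), under which no combination of padding and misranking is profitable. The guarantee is exact for every number of papers, every nondecreasing convex utility and all sub-Gaussian noise. Its $\ell_2$ error exceeds that of the Isotonic Mechanism by $O(\log n)$, so it keeps the optimal $n^{1/3}$ rate with the same leading constant. We also show that the guarantee cannot be widened: if the extra papers may be better than the author's weakest real paper by any fixed margin, every mechanism that deters them has squared error of order $n$.

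## 1 Introduction

Review scores at machine learning conferences are noisy, and authors often know which of their own papers are best. The Isotonic Mechanism (Su, 2021, 2026) asks each author to rank her submissions and projects the review scores onto that ranking. An author with convex utility does best by ranking truthfully, and the adjusted scores are more accurate than the raw ones. The mechanism was tested at ICML 2023 and used in the review process of ICML 2026 (Su et al., 2025, 2026).

These guarantees treat the set of submissions as given. An author can also add low-quality papers that she does not care about, which we call *fillers*. A filler ranked last never lowers her other scores, and it raises them when its reviews are lucky. Su (2021, Section 4) posed this as a problem for future work. It was raised again in the published discussion of the ICML experiment, since generative AI makes fillers cheap (Su et al., 2026). Su suggested screening out very poor submissions, but the most profitable fillers are about as good as the author's weakest real paper.

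This leaves two questions:

1. How much can an author gain from fillers, and which features of the mechanism are responsible?
2. Can the gain be removed without losing truthfulness or accuracy?

**Our approach and contributions.** Hays et al. (2026) study a similar problem for AI leaderboards. Their You-Rank-We-Rank (YRWR) mechanism makes no attempt to detect duplicate entries. It takes a running minimum of scores along the submitter's own ranking, so that the submitter must name her winners before the noise is drawn. Applied directly to review scores, this rule stops padding but does not denoise. Isotonic regression, however, is the same running minimum applied to *pooled* scores, and fillers help only through the pooling. We bound that help and offset it.

*Quantifying the vulnerability.* In Section 3 we show that $m$ fillers can raise the total score of $n$ real papers by order $\sigma\sqrt{\min(n,m)}$, where $\sigma$ is the noise level. Padding is profitable under every mechanism that respects the ranking and preserves the total score, except the one that scores all papers equally.

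*A padding-proof mechanism with optimal error.* In Section 4 we add a bonus that grows toward the *bottom* of the ranking, before pooling. The resulting mechanism is exactly truthful and padding-proof, and it has minimax-optimal squared error $\Theta(n^{1/3})$. The padding-proof scoring rules previously available, to our knowledge, have error $\Omega(n)$. We then prove that error $\Omega(n)$ is unavoidable once fillers may be better than the weakest real paper.

**Related work.** The Isotonic Mechanism has been extended to exponential families (Yan et al., 2025), co-authorship (Wu et al., 2023) and award selection (Wen et al., 2026), in each case for a fixed set of papers. Our treatment of misranking is Su's majorization argument.

The closest work on an endogenous set of papers is the sequential review mechanism of Zhang et al. (2023). There, as in YRWR, a paper's outcome does not depend on papers ranked below it, and authors are encouraged to write fewer and better papers. That mechanism makes acceptance decisions and does not denoise scores. Robustness to extra entries has also been studied in auctions (Yokoo et al., 2004) and bandits (Shin et al., 2022).

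Our bonus is related to penalties that correct the boundary bias of monotone estimators (Woodroofe and Sun, 1993; Wu et al., 2015), which were designed without incentives in mind. One of our lemmas adapts the classical cyclic-shift method for random walks (Kac, 1954; Spitzer, 1956).

## 2 Setup

An author has $n\ge1$ *real* papers with qualities $R_1\ge\dots\ge R_n$.

**Author actions.** She may add any number $m\ge0$ of fillers, each of any quality at most $R_n$. Before seeing reviews, she submits all $N=n+m$ papers in an order of her choice. The *honest* action adds no fillers and uses the true order.

**Reviews.** If the qualities in the submitted order are $q\in\mathbb R^N$, the review scores are $y=q+z$.

**Assumption 2.1.** The $z_k$ are i.i.d. with mean zero, and $\mathbb E e^{az_k}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

The mechanism knows the bound $\sigma$ but not the distribution. By *Gaussian noise* we mean $z_k\sim\mathcal N(0,\sigma^2)$.

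**Mechanism.** A mechanism $G$ maps review scores $y\in\mathbb R^N$, for any $N$, to integrable final scores $x\in\mathbb R^N$. It may randomize. It does not know $n$ or which papers are fillers.

**Utilities and risk.** Following Su (2021), the author maximizes the expected sum of $U(x_k)$ over her real papers, where $U$ is nondecreasing and convex.

**Definition 2.2.** $G$ is *padding-proof* if the honest action maximizes expected utility for every $n$, $R$ and $U$.

Taking $m=0$ shows that a padding-proof mechanism is truthful. We measure accuracy under the honest action by
$$\mathrm{Risk}(G,R)=\mathbb E\|G(R+z)-R\|_2^2,\qquad \mathrm{Risk}_n(G;V)=\sup_{V\ge R_1\ge\dots\ge R_n\ge0}\mathrm{Risk}(G,R).$$

## 3 The Status Quo Mechanism

The Isotonic Mechanism outputs $\mathrm{iso}(y)$, the Euclidean projection of $y$ onto the nonincreasing vectors. The classical min–max formula expresses it in two steps.

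> **Algorithm 1: Isotonic Mechanism**
>
> **Input:** scores $y_1,\dots,y_N$ in the submitted order.
>
> 1. *Pool:* $p_i\leftarrow\max_{j\ge i}\,(y_i+\dots+y_j)/(j-i+1)$.
> 2. *Take the running minimum:* output $x_k\leftarrow\min_{i\le k}p_i$.

**The effect of fillers.** Step 2 is the YRWR correction. It ensures that the $n$ highest scores go to the first $n$ positions. In Step 1, however, each filler ranked last gives every earlier paper one more average to maximize over. This is a form of what Hays et al. call the *lottery ticket effect*.

**Theorem 3.1 (The status quo rewards padding).** *Let the noise be Gaussian and $U(x)=x$.*

1. *If all real papers and fillers have quality $0$, then under the Isotonic Mechanism, ranking $m$ fillers last raises expected utility by at least $\sigma\sqrt{nm/(2\pi(n+m))}$.*
2. *Suppose a padding-proof mechanism always outputs a nonincreasing vector with the same sum as its input. Then it almost surely gives every paper the mean review score.*

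A length-dependent shift does not repair the problem. If $\mathrm{iso}(y)+h_N$ were padding-proof, part 1 with $m=1$ would force $h_n-h_{n+1}\ge\sigma/(4n)$, and so $h_n\to-\infty$.

**Example 3.2 (Giving up on pooling).** Raw scores are padding-proof and have risk $n\sigma^2$ under Gaussian noise. The YRWR rule $x_k=\min_{i\le k}y_i$ is also padding-proof, because honesty makes each of $x_1,\dots,x_n$ stochastically largest. When all qualities are equal, its risk is $(2+o(1))\sigma^2n\log n$.

## 4 The You-Rank-We-Tilt Mechanism

Define
$$\kappa_N=\sqrt{10\log(8N)},\qquad \omega_N=\kappa_N/\sqrt N,\qquad d_u=\sqrt u-\sqrt{u-1}.$$

> **Algorithm 2: You-Rank-We-Tilt (YRWT)**
>
> **Input:** scores $y_1,\dots,y_N$ in the submitted order.
>
> 1. Set $\beta^N_k\leftarrow 9\kappa_N\,d_{N+1-k}+27\omega_N$, and draw one $\eta\sim\mathrm{Exp}(1)$.
> 2. *Tilt:* $v_k\leftarrow y_k+\sigma\big(\beta^N_k+\eta/\sqrt N\big)$.
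> 3. *Pool and take the running minimum:* output $\mathrm{iso}(v)$.

The pool-adjacent-violators algorithm computes the output in linear time.

**Intuition: Why reward the bottom of the ranking?** The real papers gain whatever a filler adds to the utility of the whole list, less what the filler keeps for itself. We show that a filler adds, in expectation, no more than it would earn from the average of *any fixed* window of papers ending at it. The last paper keeps the *smallest realized* window average. The gain thus comes from the gap between a minimum of expectations and an expected minimum.

The first term of $\beta^N$ closes this gap. It adds $9\sigma\kappa_N\sqrt u$ to the last $u$ scores, which turns every such window average into an upper confidence bound. The second term shrinks as the list grows and pays for lower-order effects. The common random shift handles utilities that reward only very unlikely scores. Since the bonus belongs to positions, it creates no incentive to misrank.

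### 4.1 Padding-proofness of YRWT

**Theorem 4.1 (Exact padding-proofness).** *Under Assumption 2.1, YRWT is padding-proof. More strongly, let $x$ be its output under any action and $x^\star$ its output under the honest action. For every nondecreasing convex $U$,*
$$\mathbb E\sum_{k=1}^nU(x_k)\le\mathbb E\sum_{k=1}^nU(x^\star_k).$$

Because $x$ is nonincreasing, padding does not pay even if the author is credited with the $n$ highest scores on her list. The proof is in Appendix C.

### 4.2 Accuracy of YRWT

**Proposition 4.2 (Cost of the tilt).** *Under Assumption 2.1, for every $n$ and $R$,*
$$\sqrt{\mathrm{Risk}(\mathrm{YRWT},R)}\le\sqrt{\mathrm{Risk}(\mathrm{iso},R)}+90\,\sigma\log(8n).$$

For Gaussian noise and fixed $V,\sigma>0$, it is known that $\mathrm{Risk}_n(\mathrm{iso};V)=\Theta(\sigma^{4/3}V^{2/3}n^{1/3})$ (Zhang, 2002). No estimator achieves a smaller order, even when given the true ranking (Bellec and Tsybakov, 2015).

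**Corollary 4.3 (Optimality and adaptivity).** *Let the noise be Gaussian.*

1. *For fixed $V,\sigma>0$, $\mathrm{Risk}_n(\mathrm{YRWT};V)=(1+o(1))\,\mathrm{Risk}_n(\mathrm{iso};V)$. Hence the minimax risk of padding-proof mechanisms is $\Theta(\sigma^{4/3}V^{2/3}n^{1/3})$.*
2. *If $R$ takes $k$ distinct values, then $\mathrm{Risk}(\mathrm{YRWT},R)=O(\sigma^2k\log(en/k))$.*

Part 2 matches the known adaptive bound for isotonic regression (Chatterjee et al., 2015; Bellec, 2018). Some correction that grows with the list is unavoidable.

**Proposition 4.4 (A growing correction is necessary).** *There is a universal $c>0$ such that, under Gaussian noise, every padding-proof $G$ satisfies*
$$\max_{n\le2N}\mathbb E\|G(z_1,\dots,z_n)-\mathrm{iso}(z_1,\dots,z_n)\|_2^2\ge c\,\sigma^2\log N$$
*for all large $N$.*

### 4.3 A deterministic YRWT variant

A conference that prefers not to randomize loses very little.

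**Corollary 4.5.** *With $\eta$ replaced by $0$, YRWT remains truthful. If $U$ is also $1$-Lipschitz, no action improves on honesty by more than $\sigma n^{-7/2}/100$.*

### 4.4 Better fillers cannot be deterred

Our fillers are no better than the author's weakest real paper. Denoising at a sublinear rate is impossible beyond that boundary.

**Theorem 4.6 (Limits of padding-proofness).** *Let the noise be Gaussian, $V>0$ and $U(x)=x$.*

1. *Fix any $\tau>0$. If honesty is always optimal under $G$ when fillers may have quality up to $R_n+\tau$, then*
$$\liminf_{n\to\infty}\frac{\mathrm{Risk}_n(G;V)}n\ge\Big(\frac{\sigma V}{V+2\sigma}\Big)^2.$$
2. *If honesty is always optimal under $G$ when fillers may have quality $R_1$, as clones of the best paper do, then this limit inferior is at least $\min(\sigma,V)^2/11$.*

Raw scores deter all fillers and have risk $\sigma^2$ per paper. They are therefore nearly optimal in part 1 when $V\gg\sigma$. The attack hides the real papers at random positions in a long list of better fillers.

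## 5 Discussion

Low-quality padding can be deterred at no asymptotic cost in worst-case accuracy, while deterring better fillers forces linear error.

The incentive guarantee holds at every list length, but the accuracy guarantee is informative only for long lists. We chose constants to keep the proof short, and the bound in Proposition 4.2 beats raw scores only once $n$ is in the millions. Finding the best bonus for realistic list lengths remains open, as does the gap between the distances $\sqrt{\log n}$ and $\log n$ in Propositions 4.4 and 4.2.

We have worked in Su's baseline model, with one author and one utility function for all her real papers, and we have assumed independent noise with a known scale bound. Co-authorship and paper-specific utilities would need further ideas. Finally, a mechanism that strictly discourages fillers also encourages an author to withhold a weak paper that she values only slightly.

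## A Preliminary Lemmata

For $v\in\mathbb R^N$, let $S_j(v)=v_1+\dots+v_j$, with $S_0(v)=0$. Write $v\preceq v'$ if $S_j(v)\le S_j(v')$ for all $j$. A scalar added to a vector is added to every coordinate.

We use the following standard description (Robertson et al., 1988, Chapter 1). The map $j\mapsto S_j(\mathrm{iso}\,v)$ is the least concave majorant of $j\mapsto S_j(v)$. The two agree at $0$, at $N$, and wherever $\mathrm{iso}(v)_j>\mathrm{iso}(v)_{j+1}$. Consequently, $\mathrm{iso}$ preserves $\preceq$, commutes with adding scalars, and satisfies
$$\mathrm{iso}(v)_N=\min_{1\le u\le N}\frac{v_{N-u+1}+\dots+v_N}{u}.\tag{A.1}$$

For $t\in\mathbb R$ and $n\le N$, define
$$\Phi_t(v)=\max_{0\le j\le N}\big(S_j(v)-tj\big),\qquad \Psi^n_t(v)=\sum_{k\le n}\big(\mathrm{iso}(v)_k-t\big)_+ .$$

**Lemma A.1.** *Both $\Phi_t$ and $\Psi_t^n$ are nondecreasing in $\preceq$. Moreover $\Psi^N_t=\Phi_t$, and*
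$$\Psi_t^n(v)\le\max\big\{\Phi_t(v_{1:n}),\ S_n(\mathrm{iso}\,v)-tn\big\}.$$

*Proof.* Since $\mathrm{iso}(v)$ is nonincreasing, $\Psi^n_t(v)=\max_{0\le j\le n}(S_j(\mathrm{iso}\,v)-tj)$. This gives monotonicity and $\Psi_t^N\ge\Phi_t$. Let $j$ be the number of entries of $\mathrm{iso}(v)$ above $t$, so that $S_j(\mathrm{iso}\,v)=S_j(v)$. If $j\le n$, then $\Psi_t^n(v)=S_j(v)-tj\le\Phi_t(v_{1:n})$. This case always applies when $n=N$. Otherwise $\Psi_t^n(v)=S_n(\mathrm{iso}\,v)-tn$. ∎

In the next two lemmas, $y=q+z\in\mathbb R^N$ with $q$ nonincreasing. The first bounds what one paper adds to a list.

**Lemma A.2.** *For $1\le u\le j\le N$,*
$$\mathbb E\big[\Phi_t(y_{1:j})-\Phi_t(y_{1:j-1})\big]\le\mathbb E\Big(\frac{y_{j-u+1}+\dots+y_j}u-t\Big)_+ .$$

*Proof.* Let $w=(y_j-t,\ y_{j-1}-t,\ \dots,\ y_{j-u+1}-t)$ and $f(w)=(\min_{1\le l\le u}S_l(w))_+$. Then
$$\Phi_t(y_{1:j})-\Phi_t(y_{1:j-1})=\Big(\min_{0\le i<j}\sum_{k=i+1}^j(y_k-t)\Big)_+\le f(w).$$
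Let $w^{(0)},\dots,w^{(u-1)}$ be the cyclic shifts of $w$. The vector $\mathbb Ew$ is nondecreasing, so $\mathbb Ew\preceq\mathbb Ew^{(i)}$. The noise is exchangeable and $f$ is nondecreasing in $\preceq$, so $\mathbb Ef(w)\le\mathbb Ef(w^{(i)})$. It therefore suffices to show that $\sum_if(w^{(i)})=(S_u(w))_+$.

If $S_u(w)\le0$, every term vanishes. Otherwise, extend $w$ periodically and put $M_i=\min_{l\ge i}S_l(w)$. Then $f(w^{(i)})=(M_{i+1}-S_i(w))_+=M_{i+1}-M_i$. The sum telescopes to $M_u-M_0=S_u(w)$. ∎

The second says that a bonus attached to the bottom of a list is worth less after padding.

**Lemma A.3.** *Let $N=n+m$ and $\gamma\in\mathbb R^n_{\ge0}$. Then*
$$\mathbb E\big[\Phi_t(y+(0_m,\gamma))-\Phi_t(y)\big]\le\mathbb E\big[\Phi_t(y_{1:n}+\gamma)-\Phi_t(y_{1:n})\big].$$

*Proof.* For $v\in\mathbb R^n$, let $H(v)=\Phi_t(v+\gamma)-\Phi_t(v)\ge0$. Take $a\in\mathbb R^n_{\ge0}$, and let $i$ and $j$ attain the maxima in $\Phi_t(v+a)$ and $\Phi_t(v+\gamma)$. Evaluating the two maxima on the right below at $\max(i,j)$ and $\min(i,j)$ gives
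$$\Phi_t(v+a)+\Phi_t(v+\gamma)\le\Phi_t(v+a+\gamma)+\Phi_t(v).$$
Thus $H$ is coordinatewise nondecreasing.

For a concatenated vector, $\Phi_t(y_{1:m},v)=\max\{\Phi_t(y_{1:m}),\ S_m(y)-tm+\Phi_t(v)\}$. The left side of the lemma is therefore at most $\mathbb EH(y_{m+1:N})$. Finally, $y_{m+1:N}$ has the law of $q_{m+1:N}+z_{1:n}$, which is coordinatewise at most $y_{1:n}$. ∎

## B Lottery Ticket Effect Analysis

By rescaling, we take $\sigma=1$ in Appendices B and C. Fix $n,m\ge1$ and $N=n+m$. Let $q=(R_1,\dots,R_n,R_n,\dots,R_n)\in\mathbb R^N$, $y=q+z$ and $Z_j=S_j(z)$. Let $\bar R$ be the mean of $R$, and put
$$\rho=\min(m/n,1),\qquad\varepsilon=\rho\,\omega_n,\qquad t_0=\bar R+36\omega_N,\qquad\delta=n^{-7/2}/100.$$
We compare the padded list with an honest list whose bonus has been reduced by $\varepsilon$:
$$F_t=\Phi_t(y_{1:n}+\beta^n-\varepsilon),\qquad\Delta(t)=\mathbb E\Psi_t^n(y+\beta^N)-\mathbb EF_t.$$

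**Lemma B.1.** *For all $t$, $\ \Delta(t)\le\min\big\{\delta,\ e^2\sqrt n\,e^{-2\sqrt n(t-t_0)}\big\}$.*

*Proof.* We first compare the two bonuses. A pathwise estimate then gives the tail bound and settles $m\ge n$. The main case, $m<n$, uses Lemmas A.2 and A.3.

**Step 1: Comparing the bonuses.** The function $\log(8x)/\sqrt x$ decreases on $[1,\infty)$. Together with convexity of $(1+\rho)^{-1/4}$ and $2^{-1/4}<0.841$, this gives
$$\kappa_N\le(N/n)^{1/4}\kappa_n,\qquad\omega_N\le(1+\rho)^{-1/4}\omega_n\le(1-0.159\rho)\,\omega_n.\tag{B.1}$$
The vector $\beta^N$ is nondecreasing with mean $36\omega_N$, so $S_j(\beta^N)\le36\omega_Nj$. We claim that
$$\beta^N_{1:n}\preceq\beta^n-\varepsilon.\tag{B.2}$$

If $m\ge n$, then $36\omega_N\le30.3\,\omega_n$. Also $d_u\ge1/(2\sqrt n)$ for $u\le n$, so $\beta^n_k-\varepsilon\ge30.5\,\omega_n$. This proves (B.2) in that case.

If $m<n$, define $\beta'_k=9\kappa_Nd_{n+1-k}+27\omega_N$ for $k\le n$. Since $d_u$ decreases, $\beta^N_{1:n}\le\beta'$. By (B.1), $\kappa_N-\kappa_n\le\rho\kappa_n/4$. Using also $\sqrt n-\sqrt{n-j}\le j/\sqrt n$,
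$$S_j(\beta^n-\beta')=27j(\omega_n-\omega_N)-9(\kappa_N-\kappa_n)\big(\sqrt n-\sqrt{n-j}\big)\ge\big(27\cdot0.159-\tfrac94\big)j\varepsilon\ge j\varepsilon.$$
Hence $\beta'\preceq\beta^n-\varepsilon$, and (B.2) follows.

**Step 2: The tail bound.** Let $Y=\max_{j\le N}|Z_j|/(n+j)$. For $a\ge0$, Ville's inequality for the supermartingales $\exp(\pm2aZ_j-2a^2j)$ gives $\Pr(Y\ge a)\le2e^{-2na^2}$.

The function $j\mapsto S_j(q)+(n+j)Y+36\omega_Nj$ is concave and majorizes $S_j(y+\beta^N)$. Hence $S_n(\mathrm{iso}(y+\beta^N))\le n(t_0+2Y)$. By Lemma A.1 and (B.2),
$$\Psi^n_t(y+\beta^N)\le\max\{F_t,\ n(t_0+2Y-t)\}.\tag{B.3}$$
We have $\Pr(2Y>a)\le2e^{2-2\sqrt na}$ for all real $a$. For $a\ge0$ this follows from $x^2/2\ge2x-2$, and for $a<0$ it is trivial. Since $F_t\ge0$, integrating gives
$$\Delta(t)\le n\,\mathbb E\big(2Y-(t-t_0)\big)_+\le e^2\sqrt n\,e^{-2\sqrt n(t-t_0)}.$$

**Step 3: Many fillers.** Suppose $m\ge n$. Taking $j=n$ in the maximum defining $F_t$ gives $F_t\ge n(\bar R+35\omega_n-2Y-t)$. Also $t_0\le\bar R+31\omega_n$. By (B.3),
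$$\Delta(t)\le4n\,\mathbb E(Y-\omega_n)_+\le\frac{2e^{-2\kappa_n^2}}{\omega_n}=\frac{2\sqrt n\,(8n)^{-20}}{\kappa_n}\le\delta.$$

**Step 4: Few fillers, and what they keep.** From now on $m<n$, so $n\ge2$ and $N\le2n-1$. Write $\kappa=\kappa_N$ and define
$$\gamma_k=9\kappa(d_{n+1-k}-d_n)\ \ (k\le n),\qquad c=9\kappa d_n+27\omega_N,\qquad s=t-c,\qquad v=y+(0_m,\gamma).$$
The vector $\gamma$ is nonnegative and nondecreasing. We have $\beta^N\le(0_m,\gamma)+c$ and $\gamma+c=\beta'\preceq\beta^n-\varepsilon$. Therefore
$$\Delta(t)\le\mathbb E\Psi^n_s(v)-\mathbb E\Phi_s(y_{1:n}+\gamma).\tag{B.4}$$

Let $b_u$, $g_u$ and $Z'_u$ be the sums of the last $u$ entries of $(0_m,\gamma)$, $q-R_n$ and $z$, respectively. Note that $g_u\ge0$. We have $b_u=9\kappa(\sqrt u-ud_n)$ for $u\le n$, and $b_u=b_n$ for $u>n$. So $b_u/\sqrt u$ is nonincreasing, and for all $u\le N$,
$$\frac{b_u}{\sqrt u}\ge\frac{b_n}{\sqrt{2n-1}}=\frac{9\kappa\sqrt{n(n-1)}}{(\sqrt n+\sqrt{n-1})\sqrt{2n-1}}\ge\frac{9\kappa\sqrt{n(n-1)}}{\sqrt2\,(2n-1)}\ge3\kappa.$$
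The last inequality is equivalent to $n^2-n-2\ge0$.

Define
$$W=\max_{1\le u\le N}\frac{(|Z'_u|-\kappa\sqrt u)_+}u,\qquad\lambda=\min_{1\le u\le N}\frac{g_u+2\kappa\sqrt u}u,$$
and let $u^*$ attain the minimum. Both $\lambda$ and $u^*$ are deterministic. Integrating the sub-Gaussian tail and using $\kappa\ge4$,
$$\mathbb EW\le\sum_{u\le N}\frac{2e^{-\kappa^2/2}}{\kappa\sqrt u}\le\sqrt N(8N)^{-5},\qquad\text{so}\qquad2m\,\mathbb EW\le\delta.$$
Let $x=\mathrm{iso}(v)$. By (A.1) and $b_u\ge3\kappa\sqrt u$, every filler receives a score
$$x_k\ge x_N=R_n+\min_u\frac{g_u+b_u+Z_u'}u\ge R_n+\lambda-W.\tag{B.5}$$

**Step 5: Few fillers, and what they add.** It remains to bound the right side of (B.4) by $2m\,\mathbb EW$.

*Case 1: $\lambda\ge\kappa/\sqrt m$.* Then $Z'_m\le\kappa\sqrt m+mW\le m\lambda+mW$. Since $S_N(x)=S_N(v)$, (B.5) gives
$$S_n(x)\le S_n(y)+S_n(\gamma)+mR_n+Z'_m-m(R_n+\lambda-W)\le S_n(y_{1:n}+\gamma)+2mW.$$
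Also $v_{1:n}\le y_{1:n}+\gamma$. Lemma A.1 now gives $\Psi_s^n(v)\le\Phi_s(y_{1:n}+\gamma)+2mW$.

*Case 2: $\lambda<\kappa/\sqrt m$.* Since $\lambda\ge2\kappa/\sqrt{u^*}$, we have $u^*>4m$. Fix a filler position $j\in\{n+1,\dots,N\}$, and consider the window from position $N-u^*+1$ to position $j$. Its length $u$ lies in $(u^*-m,u^*]$. Its total quality is $uR_n+g_{u^*}$, because all later positions have quality $R_n$. Moreover,
$$\lambda u\ge\lambda u^*-\lambda m\ge g_{u^*}+2\kappa\sqrt{u^*}-\kappa\sqrt m\ge g_{u^*}+\kappa\sqrt u.$$
The average of $y$ over the window has the law of $R_n+(g_{u^*}+Z'_u)/u$, which is therefore at most $R_n+\lambda+W$.

Put $P=(R_n+\lambda-s)_+$. Applying Lemma A.2 to each filler gives $\mathbb E\Phi_s(y)-\mathbb E\Phi_s(y_{1:n})\le m(P+\mathbb EW)$. By Lemma A.3,
$$\mathbb E\Phi_s(v)\le\mathbb E\Phi_s(y_{1:n}+\gamma)+m(P+\mathbb EW).$$
On the other hand, Lemma A.1 and (B.5) give
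$$\Psi_s^n(v)=\Phi_s(v)-\sum_{k>n}(x_k-s)_+\le\Phi_s(v)-m(P-W).$$
Take expectations and combine the two displays. The terms $mP$ cancel, leaving $2m\,\mathbb EW$. ∎

## C Proof of Theorem 4.1

We reduce to the list studied in Appendix B, and then show that the reserved amount $\varepsilon$ covers the remainder $\Delta$.

**Reductions.** For integrable $X$ and $X'$, if $\mathbb E(X-t)_+\le\mathbb E(X'-t)_+$ for all $t$, then $\mathbb EU(X)\le\mathbb EU(X')$ for all nondecreasing convex $U$ (Shaked and Shanthikumar, 2007, Section 4.A). Applying this to the score at a uniformly random position in $\{1,\dots,n\}$, we may assume that $U(x)=(x-t)_+$.

Any action with $m$ fillers yields a quality vector $q'\preceq q=(R,R_n,\dots,R_n)$. Couple the noise by position. By Lemma A.1 and $\eta/\sqrt N\le\eta/\sqrt n$, it suffices to show that
$$\Gamma:=\mathbb E\Psi^n_{T}(y+\beta^N)-\mathbb E\Phi_{T}(y_{1:n}+\beta^n)\le0,\qquad\text{where }T=t-\eta/\sqrt n.$$
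For $m=0$ we have $\Gamma=0$, which proves truthfulness. For $m\ge1$, put $\alpha=\sqrt n(t-t_0)$ and write
$$\Gamma=\mathbb E\Delta(T)-\mathbb E\big[\Phi_T(y_{1:n}+\beta^n)-F_T\big].\tag{C.1}$$

**The remainder.** Let $A=e^2\sqrt n$. By Lemma B.1,
$$\mathbb E\Delta(T)\le\mathbb E\min\{\delta,Ae^{2(\eta-\alpha)}\}\le e^{-\alpha}\int_{\mathbb R}\min\{\delta,Ae^{2a}\}e^{-a}\,da=2\sqrt{A\delta}\,e^{-\alpha}.$$
Also $\mathbb E\Delta(T)\le\delta\le2\sqrt{A\delta}$. Since $2\sqrt{A\delta}=(e/5)n^{-3/2}$, the first term of (C.1) is at most $n^{-3/2}e^{-\alpha_+}$.

**The reserve.** The bracket in (C.1) is nonnegative. If $S_n(y_{1:n}+\beta^n-\varepsilon)\ge nT$, the maximum defining $F_T$ is attained at some $j\ge1$, and the bracket is at least $\varepsilon$. By (B.1), the mean of $\beta^n-\varepsilon$ is $(36-\rho)\omega_n\ge36\omega_N$. So this event occurs whenever $Z_n/\sqrt n+\eta\ge\alpha$. By Jensen's inequality and $\mathbb EZ_n^2\le n$,
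$$\Pr\big(Z_n/\sqrt n+\eta\ge\alpha\big)=\mathbb E\,e^{-(\alpha-Z_n/\sqrt n)_+}\ge e^{-\alpha_+-\mathbb E|Z_n|/\sqrt n}\ge e^{-\alpha_+-1}.$$
Finally, $\varepsilon\ge\kappa_nn^{-3/2}\ge4n^{-3/2}$. Therefore $\Gamma\le(1-4/e)\,n^{-3/2}e^{-\alpha_+}<0$. ∎

## D Additional proofs

**Proof of Theorem 3.1.** The honest utility is $0$. With fillers, the concave majorant satisfies $S_n(\mathrm{iso}\,z)\ge\max\{Z_n,\frac nNZ_N\}$. The expectation of the right side is $\mathbb E(\frac nNZ_N-Z_n)_+$. The variable inside is a centered Gaussian with variance $\sigma^2nm/N$, which proves part 1.

For part 2, the case $N=1$ is immediate. Otherwise take $N-1$ real papers and one filler, all of quality $0$. Padding-proofness and sum preservation give $\mathbb ES_{N-1}(x)\le0=\mathbb ES_N(x)$, so $\mathbb Ex_N\ge0$. But $x_N\le S_N(x)/N$, and the right side has mean $0$. So equality holds almost surely, and $x$ is constant. Gaussian laws with different means have the same null sets, so the conclusion holds for every quality vector. ∎

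**Proof of Proposition 4.2.** Projection is $1$-Lipschitz, so the outputs of YRWT and $\mathrm{iso}$ differ in norm by at most $\sigma(\|\beta^n\|_2+\eta)$. Let $L=\log(8n)\ge\log8$. We have $\sum_{u\le n}d_u^2\le\sum_{u\le n}1/u\le L$ and $\mathbb E\eta^2=2$. The root mean square distance between the outputs is thus at most
$$\sigma\big(9\sqrt{10}\,L+27\sqrt{10L}+\sqrt2\big)\le90\,\sigma L.$$
The triangle inequality finishes the proof. ∎

**Proof of Corollary 4.3.** Part 1 follows from the same distance bound and the cited rates, because $\log n=o(n^{1/6})$.

For part 2, take $\sigma=1$. We follow the cone argument of Bellec (2018). Let $\beta=\beta^n+\eta/\sqrt n$ and $h=\mathrm{iso}(R+z+\beta)-R$. The projection inequality gives $\|h\|^2\le\langle z+\beta,h\rangle$. The vector $h$ lies in the cone $\mathcal K$ of vectors that are nonincreasing on each of the $k$ level sets of $R$. Let $\bar\beta$ be $\beta$ averaged within these sets. Since $\beta$ is nondecreasing, Chebyshev's sum inequality gives $\langle\beta,h\rangle\le\langle\bar\beta,h\rangle$. Writing $\Pi_{\mathcal K}$ for projection onto $\mathcal K$, we obtain
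$$\|h\|\le\|\Pi_{\mathcal K}z\|+\|\bar\beta\|.$$

The projection of a standard Gaussian onto the monotone cone in $\mathbb R^l$ has expected squared norm $\sum_{i\le l}1/i$ (Amelunxen et al., 2014). By concavity of the logarithm, $\mathbb E\|\Pi_{\mathcal K}z\|^2\le k\log(en/k)$.

Averaging $d_u$ over a block $a<u\le b$ gives squared norm $(\sqrt b-\sqrt a)^2/(b-a)\le1$, and averaging never increases norms. Hence $\mathbb E\|\bar\beta\|^2=O(L\min(k,L))$. If $k\le\sqrt n$, then $L=O(\log(en/k))$. Otherwise $L^2=O(k)$. In both cases the claimed bound follows. ∎

**Proof of Proposition 4.4.** Take $\sigma=1$ and call the maximum $D^2$. We may assume $D\le N^{1/4}$. Let $E_n$ be the expected total score under $G$ of $n$ papers of quality $0$, so that $|E_n|\le D\sqrt n$ for $n\le2N$.

Fix $N<n\le2N$ and $u\le N/2$. By padding-proofness, the last $u$ scores under $G$ have expected sum at least $E_n-E_{n-u}$. By Theorem 3.1, the same sum under $\mathrm{iso}$ is at most $-\sqrt u/4$.

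List the last $N$ entries of $\mathbb E[G(z_{1:n})-\mathrm{iso}(z_{1:n})]$ from the bottom up, and let $w\in\mathbb R^N$ be their average over $N<n\le2N$. Then $\|w\|\le D$. The differences $E_n-E_{n-u}$ telescope to $2u$ terms, so
$$S_u(w)\ge\frac{\sqrt u}4-\frac{3uD}{\sqrt N}\ge\frac{\sqrt u}8\qquad\text{for }u\le\sqrt N/576.$$
Hardy's inequality $\sum_u(S_u(w)/u)^2\le4\|w\|^2$ now gives $D^2\ge\frac1{256}\sum_{u\le\sqrt N/576}1/u$. ∎

**Proof of Corollary 4.5.** Take $\sigma=1$ and set $\eta=0$ in Appendix C. The argument for $m=0$ is unchanged. For $m\ge1$, (C.1) gives $\Gamma\le\Delta(t)\le\delta$ for every utility $(x-t)_+$. Letting $t\to-\infty$ gives the same bound for the utility $x$. Up to additive constants, a $1$-Lipschitz nondecreasing convex function is a mixture of these utilities with total weight at most $1$. ∎

**Proof of Theorem 4.6.** Let $\xi^2$ be the limit inferior, with $\xi\ge0$, and assume it is finite. All limits below are taken along a subsequence attaining it. For $r\in[0,V]$, let $\mu_N(r)$ be the expected average score of $N$ papers of quality $r$. Then $|\mu_N(r)-r|\le\xi+o(1)$. Write $\chi(a)=(e^{a^2/\sigma^2}-1)^{1/2}$.

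*Hiding a paper.* We use a change of measure in the manner of Chapman and Robbins (1951). Fix the $n$ real papers, add $N-n$ fillers of quality $r$, and order the list uniformly at random. This is a mixture of actions, so it cannot beat honesty if these fillers are allowed. Let $\theta$ be the resulting quality vector minus $r$. Let $J$ be the position of a given real paper, of quality $r-a$.

Let $\Lambda$ be the likelihood ratio of $(J,y)$ against the law $P_0$ under which $J$ is uniform and all qualities equal $r$. The Gaussian second-moment formula gives
$$\mathbb E_0\Lambda^2=\mathbb E\exp\big(\langle\theta,\theta'\rangle/\sigma^2\big),$$
where $\theta$ and $\theta'$ are independent copies given $J$. With probability $1-O(n^2/N)$, the positions of the other real papers in the two copies are disjoint, and then $\langle\theta,\theta'\rangle=a^2$. The inner product is always at most $\|\theta\|^2$, which does not depend on $N$. So $\mathbb E_0(\Lambda-1)^2\to\chi(a)^2$ as $N\to\infty$. By Cauchy–Schwarz,
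$$\mathbb Ex_J=\mu_N(r)+\mathbb E_0\big[(\Lambda-1)(x_J-r)\big]\ge\mu_N(r)-\xi\chi(a)-o(1).\tag{D.1}$$

*Part 1.* Choose an integer $K$ with $a=V/K\le\tau$. Pass to a further subsequence along which $\mu_N(ia)\to\mu(ia)$ for $i=0,\dots,K$. Apply (D.1) to $n$ real papers of quality $(i-1)a$ and fillers of quality $ia$. Optimality of honesty gives $\mu_n((i-1)a)\ge\mu(ia)-\xi\chi(a)$. Letting $n\to\infty$ and summing over $i$,
$$V-2\xi\le\mu(V)-\mu(0)\le\xi K\chi(V/K).$$
The right side tends to $\xi V/\sigma$ as $K\to\infty$. Hence $\xi\ge\sigma V/(V+2\sigma)$.

*Part 2.* Let $a=\min(\sigma,V)$. Take one real paper of quality $a$ and $n-1$ of quality $0$. Honesty earns at most $\xi+o(1)$ per paper as $n\to\infty$. By (D.1), fillers of quality $a$ secure at least $a-\xi-\xi\chi(a)$ per real paper as $N\to\infty$. Thus $a\le\xi(2+\sqrt{e-1})$, and $(2+\sqrt{e-1})^2<11$. ∎
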